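# Near-Optimal Guarantees for Single-Step Diffusion History Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A diffusion over a graph is often noticed only after it has spread, so its past must be inferred from snapshots. The basic step of this inference is to find the most likely snapshot immediately before an observed one. For discrete-time SEIRS-type models, Sefer and Kingsford stated an approximation ratio of $\frac13+\frac23\rho$ for the negative log-likelihood of this step, where $\rho$ is the ratio obtained by assuming that no node changed state. We give a deterministic polynomial-time method with ratio $3+\ln\min\{\rho,\Delta+1\}$ for SI, SIR and SEIR, where $\Delta$ is the maximum out-degree. It applies to the exact likelihood and to arbitrary rational transition probabilities in $(0,1)$. Unless P = NP, the constant 3 cannot be replaced by a constant below 2. For models with reinfection, we obtain ratio $(1+\varepsilon)(d+1)$, where $d$ is the maximum in-degree. We also show that in those models it is NP-hard to beat the trivial ratio $\rho$ by a constant factor, even for large $\rho$.

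**Keywords:** Diffusion; SEIRS Dynamics; History Reconstruction; Approximation Algorithms

## 1. Introduction

Infections, memes and contaminants move along the edges of a network, and we can rarely watch them do so. Usually we have the states of the nodes at a few moments, and we want to know what happened in the unobserved steps.

Sefer and Kingsford (2016) posed this as a maximum likelihood problem for SEIRS-type models. Their method *DHR-sub* moves backwards one snapshot at a time by non-monotone submodular maximization. Let $\mathrm{OPT}$ be the least negative log-likelihood of such a step, let $S_0$ be its value when no node changes state, and let $\rho=S_0/\mathrm{OPT}$. Their main guarantee (their Theorem 4.3) is the approximation ratio

$$\tfrac13+\tfrac23\,\rho. \tag{1}$$

This ratio is unbounded, and for large $\rho$ it saves only a third of the cost of doing nothing. It would remain linear in $\rho$ with the optimal submodular maximization routine of Buchbinder et al. (2012). Their method *DHR-pcdsvc* has ratio $O(\log|V|)$, but for a Taylor approximation of the objective. In this paper, we obtain a logarithmic ratio for the exact objective in the models without reinfection, and we show that reinfection rules out such a ratio in terms of $\rho$ or the out-degree.

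Later work has mostly changed the objective. Mishra et al. (2023) reconstruct an independent cascade through Steiner trees. *RoundCascade* (Mishra, Adiga and Vullikanti, 2026) has ratio $2+2\ln k$ for a one-hop cascade with $k$ positive pooled tests and transmission probabilities at most $1/2$. It scores one set of transmitting edges, whereas the likelihood of a snapshot sums over all such sets. *DITTO* (Qiu et al., 2023) estimates posterior hitting times, and Göktürk (2026) addresses million-vertex graphs. To our knowledge, none of these improves (1).

Two lines of work in optimization are close to ours. Covering integer programs with column sparsity $\Delta_0$ can be approximated within $\ln\Delta_0+O(\ln\ln\Delta_0)$ (Chen, Harris and Srinivasan, 2021; Chekuri and Quanrud, 2019). These results concern fixed covering constraints, while the likelihood has a nonlinear penalty at each node. Logarithmic data-dependent bounds are known for a monotone submodular function minus a linear cost (Jin et al., 2021). They do not apply directly, since our penalty is infinite on the empty set and capping it destroys supermodularity.

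Our method *DHR-round* solves a configuration relaxation, rounds it, and repairs the nodes that remain expensive. Rounding followed by repair is taken from Srinivasan (2001) and Chekuri and Quanrud (2019). The main new ingredient is a tail bound that holds at every level of the penalty and loses no $\ln\ln$ term.

Our contributions, for rational transition probabilities in $(0,1)$, are:

- For SI, SIR and SEIR, *DHR-round* has ratio $3+\ln\min\{\rho,\Delta+1\}$, where $\Delta$ is the maximum out-degree (Theorem 5.2). At $\rho=100$, this is below 7.7, while (1) is 67.
- For each of these models, ratio $c+\ln\rho$ with $c<2$ is NP-hard to achieve. Our dependence on $\rho$ is therefore optimal up to an additive 1 (Theorem 7.3).
- If, in these models, the edges entering each node have equal probabilities, then the best additive constant for large $\rho$ is exactly 1, up to an arbitrarily small error (Theorems 5.3 and 7.3).
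- For all seven SEIRS-type models, *DHR-thresh* has ratio $(1+\varepsilon)(d+1)$, where $d$ is the maximum in-degree (Theorem 6.1). Ratio $d-1-\varepsilon$ is NP-hard for $d\ge3$ (Theorem 7.2).
- For SIS, SIRS, SEIS and SEIRS, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon S_0$ from $\mathrm{OPT}\ge(1-\varepsilon)S_0$, even when $\Delta\le3$ (Theorem 7.4).

For $\rho<7$, the number in (1) can be smaller than our bound. However, (1) does not hold as stated, as we show in Section 3, and none of our proofs uses it. Like (1), our guarantees concern one unknown snapshot at a time.

## 2. SEIRS Diffusion Dynamics

Let $G=(V,E)$ be a directed graph with $n$ nodes, at least one edge and no self-loops. A node is susceptible (S), exposed (E), infected (I) or recovered (R). The name of a model lists the order in which a node visits these states. The models SI, SIR and SEIR are *non-loopy*, and their last state is absorbing. We call SIS, SIRS, SEIS and SEIRS *loopy*, since their nodes can return to S. We write Q for the state that follows S, which is either E or I.

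Time is discrete. Given the current states, nodes update independently, and each makes at most one transition. A susceptible node $v$ moves to Q with probability $1-\prod_u(1-p_{uv})$, where the product is over its infected in-neighbors. Every other transition is *endogenous*: its probability depends only on the node and its state. All $p_{uv}$ and all endogenous transition probabilities are rationals in $(0,1)$, and they may vary over edges and nodes.

| Symbol | Meaning |
|---|---|
| $\Delta$, $d$ | maximum out-degree and in-degree of $G$ |
| $Y$, $X$ | observed snapshot at time $j$, unknown snapshot at time $j-1$ |
| $S_j$, $Q_j$ | nodes in states S and Q in $Y$ |
| $C$, $\mathrm{OPT}$ | negative log-likelihood and its minimum |
| $S_0$ | $C(Y)$, the cost when no node changes state |
| $\rho$, $\rho^*$ | $S_0/\mathrm{OPT}$ and $\min\{\rho,\Delta+1\}$ |

Table 1. Symbols

## 3. Single-Step History Reconstruction Problem

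A *snapshot* assigns a state to every node.

**Problem 1.** The input is a graph $G$, a model with its probabilities, a snapshot $Y$, and rational weights $\pi_v(\sigma)\in[0,1]$ for each node $v$ and state $\sigma$. Find a snapshot $X$ minimizing

$$C(X)=-\ln P(Y\mid X)-\sum_{v\in V}\ln\pi_v(X(v)). \tag{2}$$

We assume $0<\mathrm{OPT}<\infty$ so that ratios are defined, and we allow $S_0=\infty$.

With $\pi\equiv1$, this is the single-step problem of Sefer and Kingsford (their equation (17)). The weights also cover one missing snapshot between two observed ones. In that case, let $\pi_v(\sigma)$ be the probability that $v$ is in state $\sigma$ one step after the observed snapshot $D_{j-2}$. Then $C(X)=-\ln P(X,Y\mid D_{j-2})$. Our algorithms allow any weights, and our hardness results use $\pi\equiv1$.

The derivation of (1) applies the local search of Feige, Mirrokni and Vondrák (2007) to $S_0-C$. That result requires a non-negative function, and $S_0-C$ can be negative. For example, take SIR with all probabilities $0.9$, a recovered node $u$, infected nodes $v,v'$, and the single edge $(u,v)$. Changing nothing has likelihood $0.01$. Changing only $u$ gives $0.009$. Changing only $v$, only $v'$, or all three nodes gives $0$. The search therefore returns cost $S_0$. Changing $u$ and $v$ gives likelihood $0.081$, so $\rho>1$ and (1) fails.

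## 4. Configuration Relaxation of the Exact Likelihood

### 4.1. Expressing the objective function (2)

The state $X(v)$ is either $Y(v)$ or the state preceding it. We name these two candidates *low* and *high* as in Table 2, and we identify $X$ with its set $Z$ of high nodes. No low state is I.

| $Y(v)$ | Low state | High state |
|---|---|---|
| S | S | the state preceding S, if there is one |
| E | S | E |
| I | the state preceding I | I |
| R | R | I |

Table 2. Candidate states at time $j-1$

Set $a_{uv}=-\ln(1-p_{uv})$ if $(u,v)\in E$ and the high state of $u$ is I. Set $a_{vv}=\infty$ for $v\in Q_j$, and set all other $a_{uv}$ to 0. Define the *load* $a_v$ and the *penalty* $g_v$ by

$$a_v(Z)=\sum_{u\in Z}a_{uv},\qquad g_v(Z)=\varphi(a_v(Z)),\qquad \varphi(z)=-\ln(1-e^{-z}),$$

with $\varphi(0)=\infty$ and $\varphi(\infty)=0$.

A susceptible node stays susceptible with probability $e^{-a_v(Z)}$. Hence

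$$C(Z)=\sum_{v\in Z}c^1_v+\sum_{v\notin Z}c^0_v+\sum_{v\in S_j\setminus Z}a_v(Z)+\sum_{v\in Q_j}g_v(Z). \tag{3}$$

Here $c^1_v,c^0_v\in[0,\infty]$ collect the terms from $\pi_v$ and from endogenous transitions, and $c^1_v=\infty$ if $v$ has no high state. The convention $a_{vv}=\infty$ removes the penalty of a node that was already in Q.

The penalty $g_v$ is non-increasing and depends only on $Z\cap N_v$, where $N_v=\{u:a_{uv}>0\}$. We have $|N_v|\le d+1$, and each node lies in at most $\Delta+1$ of these sets.

### 4.2. Expressing and solving the relaxation

We use a variable $x_u\in[0,1]$ for each node and a probability distribution $\lambda_v$ on subsets of $N_v$ for each $v\in Q_j$:

$$\min\ \sum_{v}\big(c^1_vx_v+c^0_v(1-x_v)\big)+\sum_{v\in S_j}\sum_u a_{uv}(x_u-x_v)_+ +\sum_{v\in Q_j}\sum_{A\subseteq N_v}\lambda_v(A)\,\tilde g_v(A) \tag{4}$$

$$\text{s.t.}\quad \sum_{A\ni u}\lambda_v(A)\le x_u,\qquad v\in Q_j,\ u\in N_v. \tag{5}$$

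An infinite coefficient forces the factor it multiplies to be zero, and $\infty\cdot0=0$. The function $\tilde g_v$ is a close approximation of $g_v$, obtained from the usual rounded dynamic program for knapsack.

**Theorem 4.1.** *For every $\varepsilon\in(0,1)$, there are functions $\tilde g_v$ of $Z\cap N_v$ with $g_v\le\tilde g_v\le(1+\varepsilon)g_v$ for which the following take time polynomial in the input size and $1/\varepsilon$:*

1. *solving (4)–(5);*
2. *minimizing $w(A)+\tilde g_v(A)$ over $A\subseteq N_v$, for given node weights $w\ge0$;*
3. *computing the distribution of $\tilde g_v(R)$ when nodes enter $R$ independently with given probabilities.*

*The optimal value $\ell$ of (4)–(5) is at most $(1+\varepsilon)\mathrm{OPT}$.*

*Proof.* Fix $v\in Q_j$. The case $N_v=\{v\}$ is trivial. Otherwise, let $L$ be the sum and $a_{\min}$ the minimum of the finite positive $a_{uv}$. Both $L$ and $\ln(L/a_{\min})$ are polynomially bounded, since the $p_{uv}$ are rationals in $(0,1)$. Put $\eta=\varepsilon/(2n(1+L))$. The grid consisting of $0$, $\infty$ and the numbers $a_{\min}e^{i\eta}\le L$, for integers $i\ge0$, has polynomial size.

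Given $A$, scan $N_v$ in a fixed order. Add $a_{uv}$ for each $u\in A$, and round the running sum down to the grid after each addition. Each rounding loses a factor of at most $e^{\eta}$, so the result $\gamma(A)$ satisfies $e^{-n\eta}a_v(A)\le\gamma(A)\le a_v(A)$. Define $\tilde g_v(A)=\varphi(\gamma(A))$. Since $\varphi(z)\ge e^{-z}$,

$$-\frac{z\varphi'(z)}{\varphi(z)}\le\frac{z}{1-e^{-z}}\le1+z.$$

Integrating with respect to $\ln z$ gives $g_v\le\tilde g_v\le e^{n\eta(1+L)}g_v\le(1+\varepsilon)g_v$.

The scan defines a layered graph whose vertices are pairs of a position and a grid value. Each vertex outside the last layer has one arc for skipping the next node and one for taking it. Subsets $A$ correspond to paths from the start to the last layer, and the endpoint determines $\tilde g_v(A)$.

By path decomposition, we may replace $\lambda_v$ with a unit flow. Constraint (5) then bounds the flow on the arcs that take $u$. Linearizing the positive parts gives a linear program of polynomial size. The second task is a shortest path computation, and the third is forward propagation of probabilities.

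Finally, let $Z^*$ be optimal. Its indicator vector, with $\lambda_v$ concentrated on $Z^*\cap N_v$, is feasible and has value at most $(1+\varepsilon)\mathrm{OPT}$. □

Logarithms and exponentials are evaluated to polynomially many bits. Since $\mathrm{OPT}$ and all nonzero loads and penalties are at least $2^{-\mathrm{poly}}$, the resulting errors can be absorbed in $\varepsilon$.

For an optimal solution and $s>0$, let $q_v(s)$ be the $\lambda_v$-probability that $g_v(A)\le s$. Both of our methods use

$$\int_0^\infty(1-q_v(s))\,ds=\sum_A\lambda_v(A)g_v(A)\le\sum_A\lambda_v(A)\tilde g_v(A). \tag{6}$$

## 5. Logarithmic Reconstruction for Non-loopy Models (*DHR-round*)

### 5.1. Bounding the probability of a small load

A Chernoff bound that uses only the expected load gives a failure probability of order $\beta e^{-\beta}$ in the theorem below. The factor $\beta$ comes from items that almost meet the demand on their own, and it would add a $\ln\ln$ term to our ratio. We remove it by observing that, once such an item is chosen, each other configuration covers the remaining demand twice.

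**Theorem 5.1.** *Let $U$ be a finite set with sizes $a_u\in[0,\infty]$, and let $0<\theta<\infty$. Let $R$ contain each $u$ independently with probability $y_u$. Suppose that weights $\mu_A\ge0$ of total $\beta$ are placed on sets $A\subseteq U$ with $a(A)\ge\theta$, and that $\sum_{A\ni u}\mu_A\le y_u$ whenever $y_u<1$. Then*

$$\Pr[a(R)<\theta]\le7e^{-\beta}.$$

*Proof.* As in Carr, Fleischer, Leung and Phillips (2000), delete the items with $y_u=1$ from $U$ and from every set, and subtract their total size from $\theta$. If no demand remains, we are done. We may therefore assume that the weight constraint holds for every item. Call such a weighted family a *packing*.

Write $r=e^{-\beta}$. The theorem is trivial if $r>4/5$. We prove the following by induction on $|U|$, for all demands at once: if there is a packing of weight at least $\beta$ and $r\le4/5$, then

$$\Pr[a(R)<\theta]\le7r(1-r). \tag{7}$$

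The claim is vacuous for empty $U$. For $1/5\le r\le4/5$, the right side exceeds 1. Assume $r<1/5$, and scale the sizes so that $\theta=1$.

*Case 1: every size is at most $2/3$.* The packing gives $\sum_uy_ua_u\ge\beta$. By convexity, $3^{-3z/2}\le1-z$ on $[0,2/3]$. Markov's inequality gives

$$\Pr[a(R)<1]\le3^{3/2}\,\mathbb E\,3^{-3a(R)/2}\le3^{3/2}\prod_u(1-y_ua_u)\le3^{3/2}r.$$

This proves (7), because $3^{3/2}<7\cdot\frac45$.

*Case 2: a largest item $u$ has $a_u>2/3$.* Put $y=y_u$. The sets avoiding $u$ form a packing of weight at least $\beta-y$, and $re^y<4/5$. By induction, the failure probability given $u\notin R$ is at most $7re^y(1-re^y)$.

Now condition on $u\in R$. Failure is impossible if $a_u\ge1$. Otherwise, the remaining demand is $\delta=1-a_u<1/3$. Every set of the packing that contains $u$ meets this demand after $u$ is removed. Every set $A$ of the packing that avoids $u$ splits into two disjoint sets that both meet it:

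- If $A$ has an item of size at least $\delta$, separate that item. The remainder has size at least $1-a_u=\delta$, since $u$ is largest.
- Otherwise, collect items until their total first reaches $\delta$. This total is below $2\delta$, so the remainder has size above $1-2\delta>\delta$.

Give both parts the weight of $A$. The total weight on each remaining item is unchanged. We obtain a packing on $U\setminus\{u\}$ for demand $\delta$ with weight at least $2\beta-y$. By induction, the failure probability given $u\in R$ is at most $7r^2e^y$.

Let $D=1-(1-y)e^y\ge0$. The overall failure probability is at most

$$7r\big[(1-y)e^y(1-re^y)+yre^y\big]=7r\big[1-r-D\,(1-r-re^y)\big].$$

Since $r(1+e^y)<(1+e)/5<1$, this is at most $7r(1-r)$. □

### 5.2. Rounding and repairing

In a non-loopy model, no node of $S_j$ can be high, and $x_v=0$ on $S_j$. The sums over $S_j$ in (3) and (4) are then linear, so we add their coefficients to the $c^1_u$. After this change, define

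$$K=\sum_u\min\{c^0_u,c^1_u\},\qquad w_u=(c^1_u-c^0_u)_+,\qquad U_0=\{u:w_u=0\}.$$

These are well defined because $\mathrm{OPT}<\infty$. Comparing node by node gives

$$C(Z)\ge K+w(Z)+\sum_{v\in Q_j}g_v(Z),\qquad\text{with equality if }Z\supseteq U_0. \tag{8}$$

In the same way, $\ell\ge K+\sum_uw_ux_u+\sum_{v,A}\lambda_v(A)\tilde g_v(A)$.

For $v\in Q_j$, let the *repair set* $A_v$ minimize $w(A)+\tilde g_v(A)$, and let $m_v$ be the minimum. Put

$$B=\sum_{v\in Q_j}m_v,\qquad \Psi(R)=K+w(R)+\sum_{v\in Q_j}\min\{m_v,\tilde g_v(R)\}.$$

**Algorithm 1** *DHR-round*

1. Solve (4)–(5) with $\varepsilon=0.01/(1+\ln 7n)$, and compute the repair sets.
2. Choose $\alpha\in[\ln14,\ln7n]$ to minimize $\alpha\ell+7e^{-\alpha}B$.
3. Consider the random set that contains each $u$ independently with probability $y_u=\min\{1,\alpha x_u\}$. By conditional expectations, find a set $R$ with $\Psi(R)\le\mathbb E\Psi$.
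4. Let $Z$ be the union of $R$, $U_0$ and all $A_v$ with $\tilde g_v(R)>m_v$.
5. Return the cheaper of $Z$ and the no-change snapshot $Y$.

**Theorem 5.2.** *For SI, SIR and SEIR, Algorithm 1 is deterministic, runs in polynomial time, and returns a snapshot of cost at most*

$$\Big(3+\ln\min\Big\{\frac{S_0}{\mathrm{OPT}},\ \Delta+1\Big\}\Big)\,\mathrm{OPT}.$$

*Proof.* Theorem 4.1 gives the running time, including the computation of conditional expectations. By (8) and monotonicity of the penalties, $C(Z)\le\Psi(R)$.

We first bound $B$. The choice $A=\{v\}$ gives $m_v\le w_v$. All nodes of $Q_j$ are high in the no-change snapshot, so (8) gives $B\le S_0$. For an optimal set $Z^*$, the choice $A=Z^*\cap N_v$ gives

$$B\le(\Delta+1)\,w(Z^*)+(1+\varepsilon)\sum_vg_v(Z^*)\le(1+\varepsilon)(\Delta+1)\mathrm{OPT}.$$

Thus $B\le(1+\varepsilon)\rho^*\,\mathrm{OPT}$.

Next let $R$ be the random set of step 3. Fix $v\in Q_j$ and $s>0$, and put $z=\alpha(1-q_v(s))$. We claim that

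$$\Pr[g_v(R)>s]\le7e^{-\alpha}+z. \tag{9}$$

This is trivial for $z\ge1$. For $z<1$, place weight $\alpha\lambda_v(A)$ on each set with $a_v(A)\ge\theta$, where $\theta=\varphi^{-1}(s)$. The total weight is $\alpha q_v(s)=\alpha-z$. By (5), these weights satisfy the hypothesis of Theorem 5.1. The probability is therefore at most

$$7e^{-\alpha}e^z\le7e^{-\alpha}(1+2z)\le7e^{-\alpha}+z,$$

where the last step uses $\alpha\ge\ln14$. This proves (9).

Integrating (9) over $0<s<m_v$ and using (6), we get

$$\mathbb E\min\{m_v,g_v(R)\}\le7e^{-\alpha}m_v+\alpha\sum_A\lambda_v(A)\tilde g_v(A).$$

Also, $\mathbb E\,w(R)\le\alpha\sum_uw_ux_u$ and $\tilde g_v\le(1+\varepsilon)g_v$. Hence

$$\mathbb E\Psi\le(1+\varepsilon)\big(\alpha\ell+7e^{-\alpha}B\big). \tag{10}$$

If $\rho<2$, the no-change snapshot already satisfies the theorem. Otherwise $2\le\rho^*\le n$, so $\ln7\rho^*$ is one of the values allowed in step 2. Substituting it into (10) gives

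$$C(Z)\le(1+\varepsilon)^2(1+\ln7\rho^*)\,\mathrm{OPT}\le(1+\ln7+0.03+\ln\rho^*)\,\mathrm{OPT}.$$

Since $1+\ln7<2.95$, the theorem follows. □

### 5.3. Equal incoming probabilities

The additive constant improves when $p_{uv}$ depends only on $v$. This case includes the uniform models of Sefer and Kingsford.

**Theorem 5.3.** *For SI, SIR and SEIR with $p_{uv}$ depending only on $v$, and for every fixed $\varepsilon'>0$, a deterministic polynomial-time algorithm achieves ratio $\max\{6,\,1+\ln\rho^*\}+\varepsilon'$.*

*Proof.* Choose $\alpha\in[5,\max\{5,\ln n\}]$ to minimize $\alpha\ell+e^{-\alpha}B$. The proof of (9) then needs the tail bound only for $\beta=\alpha-z>4$. We show that in this range the bound improves to $e^{-\beta}$.

If $y_v=1$, failure is impossible. Otherwise, the sets avoiding $v$ have weight $\beta'\ge\beta-y_v>3$. Remove the in-neighbors that are chosen with probability 1, and suppose that $k\ge1$ further in-neighbors are needed to meet the demand. All finite sizes are equal, so every weighted set avoiding $v$ contains at least $k$ remaining in-neighbors. The number $N$ of remaining in-neighbors in $R$ thus has mean at least $k\beta'$.

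For $k=1$, we have $\Pr[N=0]\le e^{-\beta'}$. For $k\ge2$,

$$\Pr[N\le k-1]\le4^{k-1}\,\mathbb E\,4^{-N}\le4^{k-1}e^{-3k\beta'/4}\le e^{-\beta'},$$

because $(3k/4-1)\beta'\ge\frac32(k-1)\ge(k-1)\ln4$. Failure also requires the independent event $v\notin R$. Its probability is therefore at most $e^{-y_v-\beta'}\le e^{-\beta}$.

So (9) and (10) hold with 1 in place of 7. Evaluate (10) at $\alpha=\max\{5,\ln\rho^*\}$, and take $\varepsilon$ to be a small multiple of $\varepsilon'/(6+\ln n)$. □

## 6. Threshold Reconstruction for All Models (*DHR-thresh*)

In loopy models, the third sum in (3) is a directed cut function, which independent rounding does not preserve. A common threshold does preserve it. This rounding is classical for covering constraints and implications (Hochbaum, 1982; Khanna et al., 2001), and we check that it also handles the exact penalties. *DHR-thresh* solves (4)–(5) and returns the cheapest of the sets $Z_\tau=\{u:x_u>\tau\}$ with $0<\tau<1/(d+1)$. There are at most $n+1$ such sets.

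**Theorem 6.1.** *For all seven SEIRS-type models and every fixed $\varepsilon\in(0,1)$, DHR-thresh runs in polynomial time and has ratio $(1+\varepsilon)(d+1)$.*

*Proof.* Choose $\tau$ uniformly from its interval. Then

$$\Pr[u\in Z_\tau]\le(d+1)x_u,\qquad \Pr[u\notin Z_\tau]\le1-x_u,$$

$$\Pr[u\in Z_\tau,\ v\notin Z_\tau]\le(d+1)(x_u-x_v)_+.$$

These bound the first three sums of (3).

Suppose that $g_v(Z_\tau)>s$. By monotonicity, every $A\subseteq N_v$ with $g_v(A)\le s$ contains a node outside $Z_\tau$. Constraint (5) then gives

$$q_v(s)\le\sum_{u\in N_v\setminus Z_\tau}x_u\le(d+1)\tau.$$

Hence $\Pr[g_v(Z_\tau)>s]\le1-q_v(s)$. By (6), the expected penalty is at most its contribution to (4). Altogether, $\mathbb E\,C(Z_\tau)\le(d+1)\ell$. □

## 7. Hardness of Reconstruction

### 7.1. Expressing covering problems as reconstruction

A *covering instance* has items, resources and elements, each with a positive integer weight $w$. It also has an integer demand $k\ge1$ and sizes $\mathrm{size}(s,e)\in\{0,\dots,k\}$ for each item $s$ and element $e$. All numbers are written in unary. Each item uses a given set of resources.

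A set $F$ of items *covers* $e$ if $\sum_{s\in F}\mathrm{size}(s,e)\ge k$. Its value $\mathrm{val}(F)$ is the total weight of its items, the resources they use, and the uncovered elements. Let $\mathrm{val}^*$ be the minimum value. Let $W_{\rm el}$ and $W_{\rm it}$ be the total weights of the elements and the items.

**Theorem 7.1.** *Fix a model and $\zeta>0$. Take a covering instance, with no resources if the model is non-loopy. In polynomial time, we can build an instance of Problem 1 with $\pi\equiv1$ and a scale $\omega>0$ such that:*

1. *every snapshot of cost $C$ yields a set $F$ with $\omega\,\mathrm{val}(F)\le C$;*
2. *$\mathrm{OPT}\le\omega(\mathrm{val}^*+\zeta)$;*
3. *$\omega W_{\rm el}\le S_0\le\omega(W_{\rm el}+\zeta)$, except that $S_0=\omega(W_{\rm el}+W_{\rm it})$ for SI.*

*Proof.* Let $N$ be the number of items and elements. Choose the least even $J\ge2$ such that $2^{J/2-1}$ is at least every weight and at least $N/\zeta$. Put

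$$\omega=-\ln\big(1-2^{-(k-1/2)J}\big),\qquad \nu=-\ln\big(1-2^{-kJ}\big).$$

We have $z\le-\ln(1-z)\le2z$ for $0\le z\le1/2$. It follows that $N\nu\le\omega\zeta$, and that $\omega w\le2^{-(k-1)J}\le1$ for every weight $w$. Each $e^{-\omega w}$ is a rational of polynomial length.

Create a node for each item, resource and element. When $\mathrm{size}(s,e)>0$, add the edge $(s,e)$ with probability $1-2^{-J\,\mathrm{size}(s,e)}$. Add an edge of probability $3/4$ from each item to each resource it uses. For models other than SI, define the nodes as follows.

- An element is observed in Q, and it leaves Q with probability $1-e^{-\omega w}$.
- An item is observed in the state following I, and it leaves I with probability $e^{-\omega w}$. If the model has an R→S transition, its probability at the item is $2^{-kJ}$.
- A resource is observed in S, and it enters S from the preceding state with probability $e^{-\omega w}$.

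Unspecified probabilities are $1/2$.

For SI, items and elements are observed in I. Each receives a private out-neighbor observed in S, joined by an edge of probability $1-e^{-\omega w}$. We charge the cost of that neighbor to its owner. Each item also receives a private in-neighbor observed in I, joined by an edge of probability $1-2^{-kJ}$. This in-neighbor must be high, and it then costs nothing.

In every model, a high item, resource or element now costs $\omega w$. Let $F$ be the set of high items. The costs of low nodes are as follows.

- A low item costs at most $\nu$.
- A low resource costs 0 if $F$ does not use it, and at least $\ln4>\omega w$ otherwise.
- A low element costs at most $\varphi(kJ\ln2)=\nu$ if $F$ covers it. Otherwise, it costs at least $\varphi((k-1)J\ln2)\ge2^{-(k-1)J}\ge\omega w$.

This proves the first claim. For the second, make high an optimal $F$, its resources, its uncovered elements, and the private in-neighbors. For the third, note that in the no-change snapshot elements are high, resources are low, and items are low except in SI. □

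### 7.2. Dependence on the degrees

We use two published results. Set cover with sets of size at most $b$ is NP-hard to approximate within $\ln b-O(\ln\ln b)$ (Trevisan, 2001). For $d\ge3$ and $\varepsilon>0$, set cover with each element in $d$ sets is NP-hard to approximate within $d-1-\varepsilon$ (Dinur et al., 2005).

**Theorem 7.2.** *For every SEIRS-type model, Problem 1 is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$ for large fixed $\Delta$, and within $d-1-\varepsilon$ for fixed $d\ge3$ and $\varepsilon>0$.*

*Proof.* View set cover as a covering instance with $k=1$, unit weights and no resources. An uncovered element can be covered at the price of one set, so every $F$ yields a cover of size at most $\mathrm{val}(F)$. Theorem 7.1 therefore preserves approximation ratios up to a factor $1+\zeta$. Its graph has out-degree at most the largest set size plus one, and in-degree at most the largest number of sets containing an element. □

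### 7.3. Dependence on $\rho$ in non-loopy models

A *Label Cover* instance is a biregular bipartite graph on $\mathcal A\cup\mathcal B$ with a map $\psi_f:\Sigma\to\Sigma'$ for each edge $f$. A labeling satisfies $f=(a,b)$ if $\psi_f$ sends the label of $a$ to the label of $b$. We use the following theorem (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). There is a constant $\gamma$ such that, for each fixed $\delta\in(0,1/2)$ and with $|\Sigma|,|\Sigma'|\le\delta^{-\gamma}$, it is NP-hard to distinguish two cases:

- **Yes:** some labeling satisfies every edge.
- **No:** every labeling satisfies at most a $\delta$ fraction of the edges.

We also need the standard list-decoding argument. Give each $a\in\mathcal A$ a list $L(a)\subseteq\Sigma$, with average size $\bar\beta$. Two edges $f=(a,b)$ and $f'=(a',b)$ *collide* if $\psi_f(L(a))$ meets $\psi_{f'}(L(a'))$. In a No instance, two independent uniform edges at a uniform $b$ satisfy

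$$\Pr[\text{collision}]\le(2\bar\beta+1)\,\delta^{1/3}. \tag{11}$$

To see this, put $M=\delta^{-1/3}$. By Markov's inequality, one of the two lists is longer than $M$ with probability at most $2\bar\beta/M$. Now label each $a$ by a random member of its list. Label each $b$ independently, by projecting a random member of a random neighbor's list. Use arbitrary labels for empty lists. The expected satisfied fraction is at least $M^{-2}$ times the probability of a collision between two lists of size at most $M$. That probability is therefore at most $M^2\delta$, which proves (11).

Our reduction extends the partition gadget of Feige (1998), in the form based on agreement between neighbors (Moshkovitz, 2015). We add a second way to cover an element, through many small contributions. This raises the additive constant from 1 to 2.

**Theorem 7.3.** *Assume P ≠ NP. Fix one of SI, SIR and SEIR, and any constant $c'$.*

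1. *For $c<2$, no polynomial-time algorithm has ratio $\max\{c',\,c+\ln\rho\}$.*
2. *For $c<1$, the same holds even when $p_{uv}$ depends only on $v$.*
3. *For SIR and SEIR, no polynomial-time algorithm has ratio (1).*

*Proof.* Fix integers $\Lambda,k\ge2$ and a rational $t\in[0,1/10]$, and put $p=(1-t)/k$.

*Construction.* The items are the pairs $(a,\sigma)\in\mathcal A\times\Sigma$, each of weight $1/|\mathcal A|$. A random *tuple* consists of a uniform $b\in\mathcal B$ and $k$ independent uniform edges $f_i=(a_i,b)$. Independently, draw $h:\Sigma'\to\{0,\dots,k\}$ with independent values. Each value is 0 with probability $t$, and is each $i\ge1$ with probability $p$. The elements are the pairs of a tuple and a function $h$ that have positive probability. The weight of an element is $\Lambda$ times its probability.

To define the size of $(a,\sigma)$ at an element, sum over the positions $i$ with $a_i=a$. Position $i$ contributes $k$ if $h(\psi_{f_i}(\sigma))=i$, contributes 1 if this value is 0, and contributes nothing otherwise. Cap the sum at the demand $k$.

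For fixed parameters, this instance has polynomial size, and its weights have a polynomially bounded common denominator. We clear the denominator and apply Theorem 7.1. Below, costs are expressed in the original units, so $W_{\rm el}=\Lambda$ and $W_{\rm it}=|\Sigma|$.

*Yes instances.* Choose the items of a satisfying labeling, and let $\tau$ be the label of $b$. If $h(\tau)=i\ge1$, position $i$ covers the element. If $h(\tau)=0$, the $k$ positions cover it together. Hence $\mathrm{val}^*\le1$.

*No instances.* A set $F$ of items defines lists $L(a)$. For a tuple, put $\beta=\frac1k\sum_i|L(a_i)|$, and define its *local cost* as

$$\beta+\Lambda\Pr_h[\text{the element is uncovered}].$$

By regularity, $\mathrm{val}(F)$ is the expected local cost. Call a tuple *good* if no two of its positions collide. Suppose that every good tuple has local cost at least $T$. If $\bar\beta>T$, then $\mathrm{val}(F)>T$. Otherwise, (11) and a union bound over pairs of positions apply. In both cases,

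$$\mathrm{val}(F)\ge T\big(1-k^2(T+1)\delta^{1/3}\big). \tag{12}$$

It remains to find $T$. In a good tuple, each label $\tau$ in a projected list belongs to a unique position $i(\tau)$. Let $n_\tau\ge1$ be the number of labels in that position's list that project to $\tau$. Then $\sum_\tau n_\tau=\beta k$. With $\kappa=(1-t)/(1-p)$ and any $\Lambda'>0$, we have

$$(1-p)^{\beta k}\ge e^{-\kappa\beta},\qquad \beta+\Lambda'e^{-\kappa\beta}\ge\frac{1+\ln(\kappa\Lambda')}{\kappa}. \tag{13}$$

*The case $t=0$.* The element is uncovered if $h(\tau)\ne i(\tau)$ for every projected label $\tau$. This has probability at least $(1-p)^{\beta k}$. By (13), we may take

$$T=(1-1/k)(1+\ln\Lambda). \tag{14}$$

All positive sizes equal $k$ in this case, so $p_{uv}$ depends only on $v$ in the resulting graph.

*The case $t>0$.* Fix $\xi\in(0,1/2)$, put $H=\ln\Lambda$, and let $\Lambda$ be large. Take $k=\lceil H^2\rceil$ and a rational $t=(1-2\xi+o(1))/H$. Here and below, $o(1)$ refers to $\Lambda\to\infty$. A tuple with $\beta>H+2$ has local cost above $H+2$, so consider a good tuple with $\beta\le H+2$. For large $\Lambda$, we have $p\le t/4$ and $t\beta/(1-p)\le1-\xi$.

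Call $\tau$ *heavy* if $n_\tau>2tk$. Let $\mathcal E$ be the event that $h(\tau)\ne i(\tau)$ for every projected label, and that $h(\tau)\ne0$ for every heavy one. A label that is not heavy meets its condition with probability $1-p\ge(1-p)^{n_\tau}$. A heavy label meets its conditions with probability

$$1-p-t\ \ge\ 1-\tfrac54t\ \ge\ 1-2t+4t^2\ \ge\ e^{-2t(1-t)}\ \ge\ (1-p)^{n_\tau}.$$

Hence $\Pr[\mathcal E]\ge(1-p)^{\beta k}$.

Given $\mathcal E$, the total size is at most $\sum n_\tau\mathbf 1[h(\tau)=0]$, summed over the labels that are not heavy. The terms remain independent, and each is at most $2tk$. The sum has mean at most $\beta kt/(1-p)\le(1-\xi)k$, and so has variance at most $2tk^2$. By Chebyshev's inequality, it reaches $k$ with probability at most $2t/\xi^2$.

Apply (13) with $\Lambda'=(1-2t/\xi^2)\Lambda$. Since $1/\kappa=1+t+O(H^{-2})$ and $\ln(\kappa\Lambda')=H-o(1)$, we may take

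$$T=H+2-2\xi-o(1). \tag{15}$$

*Conclusion.* For the first two claims, take $k=\lceil H^2\rceil$, $\delta=H^{-21}$ and $\zeta=1/\Lambda$. The right side of (12) is then $T-o(1)$, and $|\Sigma|\le H^{21\gamma}=o(\Lambda)$. In a Yes instance, $\mathrm{OPT}\le1+\zeta$ and $S_0\le(1+o(1))\Lambda$ in all three models.

We may assume $c'\ge1$. Then $\mathrm{OPT}\cdot\max\{c',c+\ln(S_0/\mathrm{OPT})\}$ is non-decreasing in both $\mathrm{OPT}$ and $S_0$. An algorithm with this guarantee returns cost at most $H+c+o(1)$ on Yes instances. For the first claim, choose $2\xi<2-c$ and use (15). For the second, use (14), which is $H+1-o(1)$. In either case, a sufficiently large fixed $\Lambda$ lets the algorithm distinguish Yes from No instances.

For the third claim, take $t=0$, $\Lambda=2$ and $k=100$. Ratio (1) would give cost at most $5/3+\zeta$ on Yes instances. However, (14) gives $T>1.67$. Small enough $\delta$ and $\zeta$ again separate the two cases. □

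### 7.4. Dependence on $\rho$ in loopy models

In a loopy model, a node observed in S may have just returned to that state. A single such transition explains why none of its infected neighbors infected it. This sharing of cost produces the structure of Red-Blue Set Cover (Carr, Doddi, Konjevod and Marathe, 2000), and we adapt the usual Label Cover reduction for that problem.

**Theorem 7.4.** *For each of SIS, SIRS, SEIS and SEIRS, and every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $\mathrm{OPT}\le\varepsilon S_0$ from $\mathrm{OPT}\ge(1-\varepsilon)S_0$, even when $\Delta\le3$.*

*Proof.* We may assume that $\varepsilon$ is rational. Take demand $k=1$. The elements are the ordered pairs of Label Cover edges $f=(a,b)$, $f'=(a',b)$ with a common endpoint $b$. They have equal weights summing to 1. The resources are the pairs $(a,\sigma)$, each of weight $\varepsilon/(3|\mathcal A|)$.

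For each element and each $\sigma,\sigma'$ with $\psi_f(\sigma)=\psi_{f'}(\sigma')$, create an item. It covers only that element, uses the resources $(a,\sigma)$ and $(a',\sigma')$, and has $\varepsilon/3$ times the element's weight.

In a Yes instance, a satisfying labeling selects one item per element and one resource per vertex of $\mathcal A$. Thus $\mathrm{val}^*\le2\varepsilon/3$.

In a No instance, the resources used by any solution form lists of some average size $\bar\beta$. If $\bar\beta>3/\varepsilon$, these resources cost more than 1. Otherwise, every covered element is a collision, so (11) bounds the covered weight by $(6/\varepsilon+1)\delta^{1/3}$. This is at most $\varepsilon/2$ for small $\delta$. Thus $\mathrm{val}^*\ge1-\varepsilon/2$.

Clear denominators and apply Theorem 7.1 with $\zeta=\varepsilon/3$. In the original units, $1\le S_0\le1+\varepsilon/3$. A Yes instance has $\mathrm{OPT}\le\varepsilon\le\varepsilon S_0$. A No instance has $\mathrm{OPT}\ge1-\varepsilon/2\ge(1-\varepsilon)S_0$. Only items have outgoing edges, and each has at most three. □

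Unless P = NP, loopy models therefore admit no ratio that depends on $\Delta$ alone. They also admit no ratio that is at most $(1-c)\rho$ for all large $\rho$, for any constant $c>0$. In particular, no polynomial-time method achieves (1) for them.

## 8. Conclusions

For SI, SIR and SEIR, the best polynomial-time ratio for one reconstruction step is $\ln\rho+\Theta(1)$ unless P = NP. For large $\rho$, the additive constant lies between 2 and 3 in general, and it equals 1 when incoming probabilities are equal. With reinfection, the trivial ratio $\rho$ is asymptotically optimal as a function of $\rho$, although the in-degree still gives a guarantee that is independent of the observed data.

We have not determined the general additive constant. If the constant 7 in Theorem 5.1 can be replaced by $e$, our analysis would match the lower bound of 2 for large $\rho$. Our methods can be used in each backward step of *DHR-sub*, but we prove no guarantee for the joint likelihood of several missing snapshots, and we have not evaluated them experimentally.

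## References

Arora, S., Lund, C., Motwani, R., Sudan, M. and Szegedy, M. (1998), 'Proof verification and the hardness of approximation problems', *Journal of the ACM* **45**(3).

Buchbinder, N., Feldman, M., Naor, J. and Schwartz, R. (2012), A tight linear time (1/2)-approximation for unconstrained submodular maximization, *in* 'FOCS'.

Carr, R. D., Doddi, S., Konjevod, G. and Marathe, M. (2000), On the red-blue set cover problem, *in* 'SODA'.

Carr, R. D., Fleischer, L., Leung, V. J. and Phillips, C. A. (2000), Strengthening integrality gaps for capacitated network design and covering problems, *in* 'SODA'.

Chekuri, C. and Quanrud, K. (2019), On approximating (sparse) covering integer programs, *in* 'SODA'. arXiv:1807.11538.

Chen, A., Harris, D. G. and Srinivasan, A. (2021), 'Partial resampling to approximate covering integer programs', *Random Structures & Algorithms* **58**(1). arXiv:1507.07402.

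Dinur, I., Guruswami, V., Khot, S. and Regev, O. (2005), 'A new multilayered PCP and the hardness of hypergraph vertex cover', *SIAM Journal on Computing* **34**(5).

Feige, U. (1998), 'A threshold of ln n for approximating set cover', *Journal of the ACM* **45**(4).

Feige, U., Mirrokni, V. S. and Vondrák, J. (2007), Maximizing non-monotone submodular functions, *in* 'FOCS'.

Göktürk, G. (2026), 'Algorithmic simplification for million-vertex diffusion history reconstruction', arXiv:2608.28955.

Hochbaum, D. S. (1982), 'Approximation algorithms for the set covering and vertex cover problems', *SIAM Journal on Computing* **11**(3).

Jin, T., Yang, Y., Yang, R., Shi, J., Huang, K. and Xiao, X. (2021), 'Unconstrained submodular maximization with modular costs: Tight approximation and application to profit maximization', *Proceedings of the VLDB Endowment* **14**(10).

Khanna, S., Sudan, M., Trevisan, L. and Williamson, D. P. (2001), 'The approximability of constraint satisfaction problems', *SIAM Journal on Computing* **30**(6).

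Mishra, R., Adiga, A. and Vullikanti, A. (2026), 'Reconstructing network outbreaks under group surveillance', arXiv:2602.11419.

Mishra, R., Heavey, J., Kaur, G., Adiga, A. and Vullikanti, A. (2023), Reconstructing an epidemic outbreak using Steiner connectivity, *in* 'AAAI'.

Moshkovitz, D. (2015), 'The projection games conjecture and the NP-hardness of ln n-approximating set-cover', *Theory of Computing* **11**.

Qiu, R., Wang, D., Ying, L., Poor, H. V., Zhang, Y. and Tong, H. (2023), Reconstructing graph diffusion history from a single snapshot, *in* 'KDD'. arXiv:2306.00488.

Raz, R. (1998), 'A parallel repetition theorem', *SIAM Journal on Computing* **27**(3).

Sefer, E. and Kingsford, C. (2016), 'Diffusion archaeology for diffusion progression history reconstruction', *Knowledge and Information Systems* **49**(2). Preliminary version in ICDM 2014.

Srinivasan, A. (2001), New approaches to covering and packing problems, *in* 'SODA'.

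Trevisan, L. (2001), Non-approximability results for optimization problems on bounded degree instances, *in* 'STOC'.
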